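# Q-SHARE: Secret-Shared Gates Reduce Hardware Noise to One Scalar and Remove the Error Floor of Quantum Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Federated Learning (QFL) trains one circuit on many noisy devices, and hardware bias leaves an error floor in its convergence guarantees. Zero-noise extrapolation lowers this floor only if the noise can be amplified faithfully, which fails even for a miscalibrated rotation. We show that the floor can be removed without amplifying or learning the noise. Our compiler, Q-SHARE, adds one flag qubit per data qubit, splits every gate into $k$ random shares, and attaches a sign to every shot. For every circuit, the signed output distribution equals the ideal one times a single positive constant, up to a relative error exponentially small in $k$. The constant does not depend on the gates being run. Every operation may be noisy, and the noise may be coherent, non-unital, gate-dependent, correlated across qubits and drifting. Its local strength only has to lie below an absolute threshold. Consequently, FedAvg reaches an $\varepsilon$-stationary point of the *noiseless* objective for every $\varepsilon>0$, in a number of rounds that does not depend on the noise.

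## 1 Introduction

In QFL, clients with private data train a common parameterized quantum circuit, each on its own device. Ngo, Nguyen, Xing and Thai [1] identified two obstacles: client drift from non-IID data, and gradient bias from imperfect hardware. Their bound for Federated Averaging (FedAvg) [2] contains a floor $U_q^2$, where $U_q$ bounds the bias. Their method Q-ANCHOR uses zero-noise extrapolation (ZNE) to lower the floor to $U_q^2/\kappa_b^2$.

The suppression factor $\kappa_b$ is a hypothesis of that analysis, and for simple coherent errors it equals one. This leaves the underlying question open: *can a federation train the noiseless model on devices whose noise it can neither characterize nor scale?*

A remark in [1] suggests a route. Global depolarizing noise, also called white noise, only multiplies the gradient by a constant, so it moves no stationary point. Real noise is not white, and how to make it so reliably is an open question in error mitigation [3]. The standard tool, a global Clifford twirl, needs deep circuits that are themselves noisy, and it does not pass through non-Clifford rotations. We obtain the same scalar action from local random gates, all of which may be faulty.

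**Contributions.**

**(i) A floor that extrapolation cannot lower.** We give a one-qubit device on which ZNE by folding leaves the bias unchanged at every order (Proposition 1).

**(ii) All noise becomes one scalar.** For local noise strength $q\le 1/20$ and total strength $k\Lambda$, Q-SHARE reproduces every ideal output distribution up to a common factor $c\ge e^{-2k\Lambda}$ and a relative error $\exp(2\Lambda(5q)^{k-1})-1$ (Theorem 1). This is our main result. It covers arbitrary rotation angles and uses no mid-circuit measurement or reset.

**(iii) Noise with quantum memory.** An additive version holds when the faults interact with a common quantum environment (Theorem 2).

**(iv) FedAvg without a floor.** A stopping rule cancels each client's scalar without calibration circuits. FedAvg then converges to any accuracy on heterogeneous, drifting devices (Theorem 3).

## 2 Preliminaries

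### 2.1 Federated Optimization

There are $N$ clients, and the objective is
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(x;\xi),\qquad x\in\mathbb R^d .$$
In round $r$, FedAvg samples $S$ clients uniformly. Each takes $K$ stochastic gradient steps of size $\eta_\ell$ from $x^{r-1}$. The server obtains $x^r$ by adding $\eta_g\ge1$ times their mean displacement. We write $\widetilde\eta=\eta_g\eta_\ell K$.

### 2.2 Quantum Circuits and Their Gradients

An *architecture* has $n$ qubits and $L$ layers. Each layer partitions the qubits into *slots* of size one or two. A *circuit* $C$ places a unitary in each slot, with identities on idle qubits. It acts on $|0^n\rangle$, and $P_C$ is its output distribution in the computational basis.

Each parameter $x_j$ is the angle of one Pauli rotation, and the classical sample $\xi$ sets other gates. The loss is an expectation value,
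$$\ell(x;\xi)=\sum_z o_\xi(z)P_{C(x,\xi)}(z),\qquad |o_\xi|\le1 .$$
The parameter-shift rule [4] states that
$$\partial_j\ell(x;\xi)=\tfrac12\left[\ell(x+\tfrac\pi2e_j;\xi)-\ell(x-\tfrac\pi2e_j;\xi)\right].\tag{1}$$
Applying it twice bounds every second derivative by one. Hence each $f_i$ is $\beta$-smooth, and one may take $\beta=d$.

We write $[u]$ for the map $\rho\mapsto u\rho u^\dagger$, and $\|\cdot\|_\diamond$ for the diamond norm.

### 2.3 Zero-Noise Extrapolation

ZNE [5, 6] combines results at several noise levels, using weights that sum to one. Digital ZNE creates these levels by *folding*: a gate or circuit $U$ is replaced by $U(U^\dagger U)^j$ [7].

## 3 Related Works

**Quantum federated learning.** Q-ANCHOR [1] combines ZNE with the control variates of SCAFFOLD [8]. Other recent methods weight clients by hardware reliability [9] or compensate for unequal noise using the geometry of mixed states [10]. We change only how a client executes its circuit and averages its shots.

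**Error mitigation with guarantees.** Rigorous analyses of ZNE, such as [11], assume that the noise can be scaled. Probabilistic error cancellation requires an accurate noise model [5, 12, 13]. Spacetime noise inversion [14] avoids the model, but assumes error-free Pauli gates and uses nearly perfect encoded qubits to sample errors. Sampling costs exponential in the total noise are known to be necessary for broad classes of mitigation protocols [15, 16]. Fault tolerance avoids such costs by using encoded qubits and repeated error correction [17].

**White noise.** Rescaling by one factor is a common heuristic [18, 19]. It holds approximately for random circuits [20]. The work closest in aim is symmetric Clifford twirling [3]. It scrambles some Pauli errors on a rotation gate but leaves the component along the rotation axis unchanged, and its bias estimates are averages. Noise tailoring [21] relies on Markovian noise and negligible single-qubit errors. To our knowledge, Theorem 1 is the first guarantee for rescaling that holds for every circuit when all operations have unknown gate-dependent noise.

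**Ideas we use.** Random frames come from randomized compiling [22] and readout twirling [23]. A flag hidden by a random Clifford is the Clifford authentication code [24], and signed Pauli averages come from character benchmarking [25]. Splitting secrets into shares is standard in side-channel security [26]. Kapourniotis et al. [27] split rotation angles to suppress stochastic leaks in delegated computation. Wallman [28] showed that gate-dependent corrections decay exponentially along random gate sequences. Lemma 4 below is Dobrushin's induction for polymer models [29]. The new step is that signed flags make a *local* twirl act as a scalar, and that sharing preserves this property when the twirling gates are faulty.

## 4 Quantum Federated Optimization without a Bias Floor

We first state the noise model and show why ZNE does not suffice. We then present Q-SHARE and analyze FedAvg with it.

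### 4.1 Problem Setup and Assumptions

A device has $n$ *sites*, each consisting of a data qubit and a flag qubit. Fix an integer $k\ge1$. A shot has $T=kL$ steps, and steps $(l-1)k+1,\dots,lk$ use the slots of layer $l$. At step $t$ the controller requests a unitary $h_{t,A}$ on the sites of each slot $A$. We call this unitary a *share*.

**Assumption 1 (Faults).** The device is described by a finite set $V$ of faults. A fault $\nu$ has a step $t_\nu$ and a support $B_\nu$, which is a nonempty union of slots of that step. It applies a channel $\mathcal N_\nu$ to these sites after the step. This channel is an arbitrary measurable function of the shares $h_{t_\nu,A}$ with $A\subseteq B_\nu$, subject to
$$\|\mathcal N_\nu-\mathrm{id}\|_\diamond\le p_\nu .$$
Faults of the same step act in a fixed order.

Two faults are *adjacent*, written $\nu\sim\nu'$, if their supports meet and their steps differ by at most one. In particular $\nu\sim\nu$.

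**Assumption 2 (Noise strength).** For some $0<q\le1/20$ and $\Lambda>0$,
$$\sum_{\nu'\sim\nu}p_{\nu'}\le q\quad\text{for all }\nu\in V,\qquad\qquad\sum_{\nu\in V}p_\nu\le k\Lambda .$$

**Assumption 3 (Drift).** The device may be redrawn before each shot, in a way that depends on the entire past. The draw is independent of the controller's fresh random choices for that shot. Every realization satisfies Assumptions 1 and 2.

A fault that occurs before or during a step can be moved to its end by conjugation. This preserves its norm and its support as a union of slots. The model therefore includes preparation errors and errors of the native gates that implement a share. Readout errors are faults of step $T$. Native errors of size $p$ with bounded-degree crosstalk give $q=O(p)$ and $\Lambda=O(pnL)$. Supports need not be small, and one fault may act on all sites. Assumption 3 also allows arbitrary classical correlations within a shot, provided they do not depend on the requested shares.

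### 4.2 The Floor of ZNE-Anchored Training

**Proposition 1.** *For each $0<p\le1/4$ there is a one-qubit problem, with gate error at most $p$ in diamond norm, on which every folding-based ZNE gradient has the same mean as the raw gradient. Wherever this mean vanishes, $|f'(x)|\ge p/2$.*

*Proof.* Apply a Hadamard gate, $R_z(x)$, a fixed $R_z(\pi/4)$ and another Hadamard gate, then measure $Z$. Thus $f(x)=\cos(x+\pi/4)$. Let the trainable gate perform $R_z(x+p\sin2x)$, and let everything else be exact. The executed angle is odd in $x$, so the inserted inverse pairs cancel and folding changes nothing. Rule (1) returns $-\sin(x+\pi/4-p\sin2x)$. At a zero, $x+\pi/4\equiv p\sin2x \pmod\pi$, so $|\sin2x|\ge\cos2p$. Hence $|f'(x)|\ge\sin(p\cos2p)\ge p/2$. ∎

On this device $\kappa_b=1$, however many shots and noise levels the anchors use.

### 4.3 Q-SHARE: Signed Flags and Secret-Shared Gates

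Let $\mathsf{Cl}$ be the two-qubit Clifford group of a site. Let $\mathsf S\subset\mathsf{Cl}$ be the group of $4\times4$ permutation matrices with signs $\pm1$, and let $\mathsf S_0\subset\mathsf S$ be the subgroup fixing $|00\rangle$.

For each slot $A$ of layer $l$, fix a compact group $\mathsf G_{l,A}$ of unitaries on its sites that contains $\mathsf{Cl}$ on each site. A circuit is *admissible* if each gate, extended by the identity on the flags, lies in the group of its slot. With full unitary groups, every circuit is admissible. For circuits made of CNOTs and single-qubit gates, four-qubit Cliffords and two-qubit unitaries suffice.

Put $\chi(I)=\chi(Z)=1$ and $\chi(X)=\chi(Y)=-1$.

> **Algorithm 1: One shot of Q-SHARE on circuit $C$**
>
> 1. Draw *keys* $u_0,\dots,u_T$, each a tensor product, with all factors independent:
>    - $u_0$ has one uniform factor from $\mathsf S_0$ per site;
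>    - $u_{lk}$, for $0<l<L$, has one uniform factor from $\mathsf{Cl}$ per site;
>    - $u_T$ has one uniform factor from $\mathsf S$ per site;
>    - $u_t$, for $(l-1)k<t<lk$, has one Haar factor from $\mathsf G_{l,A}$ per slot.
> 2. Draw independent uniform Paulis $Q_{t,v}\in\{I,X,Y,Z\}$, one for each step $t$ and flag $v$.
> 3. Let $C_t$ be layer $l$ of $C$ if $t=lk$, and the identity otherwise. Put $w_t=C_t\otimes\bigotimes_vQ_{t,v}$.
> 4. Prepare $|0^{2n}\rangle$. For $t=1,\dots,T$, request $h_t=u_tw_tu_{t-1}^{-1}$, which is a product of one share per slot.
> 5. Measure all qubits, obtaining $y$. Define data bits $\hat z$ and flag bits $a$ by $u_T|\hat z,a\rangle=\pm|y\rangle$.
> 6. Return $\hat z$ and the sign $s=(-1)^{a_1+\dots+a_n}\prod_{t,v}\chi(Q_{t,v})$.

Without noise, $s=1$ and $\hat z\sim P_C$. With noise, the relevant object is the *signed distribution*
$$\widetilde P_C(z)=\mathbb E\big[s\,\mathbf 1\{\hat z=z\}\big].$$

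**Theorem 1 (All noise becomes one scalar).** *Fix the architecture, the slot groups, $k$, and a device satisfying Assumptions 1 and 2. There is a constant $c\ge e^{-2k\Lambda}$ such that every admissible circuit $C$ satisfies*
$$\big\|\widetilde P_C-c\,P_C\big\|_1\le c\,\delta_k,\qquad\delta_k:=\exp\!\big(2\Lambda(5q)^{k-1}\big)-1 .$$
*The same holds for any random mixture of such devices.*

**Proof sketch.** A Clifford twirl on one site multiplies all fifteen non-identity Paulis by the same number, but treats the identity differently. Local twirling therefore normally damps an operator according to its support, which depends on the circuit. The sign $s$ keeps only operators with $Z$ on every flag. These are non-identity on every site, so they are all damped equally.

This argument needs the faults to be independent of the twirling keys, and sharing supplies that independence. Any $k-1$ shares of a gate are independent Haar elements, whatever the gate and the boundary keys are. Thus a connected cluster of fewer than $k$ faults contributes *exactly* a scalar. A cluster expansion shows that these scalars sum to a positive constant $c$, and bounds the larger clusters relative to $c$. The full proof is in Appendix A.1.

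**Discussion.** For any $|o|\le1$, the ratio $\mathbb E[s\,o(\hat z)]/\mathbb E[s]$ is within $2\delta_k/(1-\delta_k)$ of the ideal mean when $\delta_k<1$. Suppose that $\Lambda$ is bounded and the noise is spread evenly, so that $q=O(1/(nL))$. The unmitigated bias can then be a constant. For fixed $k$, Q-SHARE has bias $O((nL)^{1-k})$ with constant overhead in qubits, depth and shots.

The next result allows quantum memory. The environment may even record the shares that a fault sees.

**Theorem 2 (Quantum memory).** *Let the faults also act on a common environment of any finite dimension, initially uncorrelated with the sites. Replace the norm condition in Assumption 1 by $\|\mathcal N_\nu-\mathrm{id}\otimes\mathcal B_\nu\|_\diamond\le p_\nu$, where $\mathcal B_\nu$ is any environment channel that does not depend on the shares. Under Assumption 2, there is a real $c$ such that every admissible $C$ satisfies*
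$$\big\|\widetilde P_C-cP_C\big\|_1\le\Lambda e^{k\Lambda}(4q)^{k-1},\qquad\mathbb E[s]\ge1-k\Lambda .$$
*If $\mathbb E[s]\ne0$ and $|o|\le1$, the ratio $\mathbb E[s\,o(\hat z)]/\mathbb E[s]$ is within $2\Lambda e^{k\Lambda}(4q)^{k-1}/|\mathbb E[s]|$ of the ideal mean.*

The denominator can be measured, but with memory it can vanish when $k\Lambda$ is large. For example, take one site and an environment that applies a uniform non-identity Pauli with probability $p$ per step, at most once. That channel multiplies traceless matrices by $-1/15$, so $\widetilde P_C=0$ when $(1-p)^T=1/16$.

### 4.4 Convergence of FedAvg with Q-SHARE

Clients have different scalars, and the scalars drift. A stopping rule removes them. To estimate the mean of $o$ under $P_C$, repeat Algorithm 1 until the first shot $M$ at which $s_1+\dots+s_M=m$, and return
$$\hat\mu=\frac1m\sum_{j=1}^M s_j\,o(\hat z_j).\tag{2}$$
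A *Q-SHARE gradient* draws $\xi\sim\mathcal D_i$ and estimates each of the $2d$ losses in (1) by (2), with $m=\lceil e^{2k\Lambda}\rceil$.

**Theorem 3 (FedAvg without a floor).** *Suppose every client satisfies Assumptions 1–3 with common bounds $q,\Lambda$, and that $\delta_k\le1/3$. Run FedAvg with Q-SHARE gradients, and let $\bar x^R$ be uniform on $x^0,\dots,x^{R-1}$. For arbitrary distributions $\mathcal D_i$,*
$$\mathbb E\|\nabla f(\bar x^R)\|^2\le\frac4{\widetilde\eta R}+36\beta d\,\widetilde\eta+72\beta^2d\,\eta_\ell^2K^2+18d\,\delta_k^2 .\tag{3}$$
*In particular, given $\varepsilon\in(0,1]$, put $\Gamma=\max\{1,36\Lambda\sqrt d/\varepsilon\}$ and choose*
$$k=1+\left\lceil\frac{\ln\Gamma}{\ln(1/(5q))}\right\rceil,\qquad\widetilde\eta=\frac{\varepsilon^2}{144\beta d},\qquad R=\left\lceil\frac{2304\,\beta d}{\varepsilon^4}\right\rceil .$$
*Then $\mathbb E\|\nabla f(\bar x^R)\|^2\le\varepsilon^2$. The expected number of shots per gradient is at most*
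$$6d\,e^{4k\Lambda}\le6d\,e^{8\Lambda}\,\Gamma^{\,4\Lambda/\ln(1/(5q))}.$$

**Proof sketch.** The signs form a walk with positive drift. By optional stopping, the expected attenuation accumulated up to time $M$ is exactly $m$, so (2) has bias at most $3\delta_k$. The usual descent argument then gives (3). The details are in Appendix A.3.

**Impact on double drift.** The last term of (3) replaces the floors $U_q^2$ and $U_q^2/\kappa_b^2$ of [1], and it tends to zero as $k$ grows. For fixed $q$ and $\Lambda$, the total shot count is polynomial in $1/\varepsilon$.

Theorem 1 also shows how the two drifts interact. On fixed devices and without the stopping rule, client $i$ would follow $c_i\nabla f_i$, up to the error $\delta_k$. If $\bar c$ is the mean of the $c_i$, then
$$\frac1N\sum_i\frac{c_i}{\bar c}\nabla f_i-\nabla f=\frac1N\sum_i\Big(\frac{c_i}{\bar c}-1\Big)(\nabla f_i-\nabla f).$$
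After compilation, hardware bias is thus a covariance between device quality and data. Estimator (2) removes it.

## 5 Conclusion

Local random compilation reduces general weak hardware noise to one circuit-independent scalar, with an exponentially small remainder. The hardware-bias floor of QFL can therefore be made arbitrarily small with no noise model, no noise amplification and no trusted quantum operation.

The results are theoretical. Each shot needs a fresh random circuit, and each share costs several native gates, so the constants matter on present devices. The sampling cost is exponential in $k\Lambda$, and we do not know whether the factor $k$ is necessary. We treat classical data and do not model leakage out of the qubit space. With quantum memory we prove high-order suppression, but not arbitrary accuracy on a fixed device.

## Appendix A: Complete Proofs

### A.1 Proof of Theorem 1

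On one site, define $\rho_0=|00\rangle\langle00|$, the signed readout
$$\mathcal M(\rho)(z)=\sum_{a\in\{0,1\}}(-1)^a\langle z,a|\rho|z,a\rangle ,$$
and the map $\Pi=\mathbb E_Q\,\chi(Q)[I\otimes Q]$. By orthogonality of the Pauli characters, $\Pi$ keeps the four Paulis of the form $\sigma\otimes Z$ and annihilates the other twelve. In particular, $\Pi(I)=0$, the range of $\Pi$ is traceless, and $\Pi$ commutes with all data gates.

**Step I: expand over fault sets.** Conjugate the state after step $t$ by $u_t^{-1}$. The initial state is unchanged because $u_0$ fixes it. The ideal step becomes $[w_t]$, and fault $\nu$ becomes $\mathrm{id}+\hat\Delta_\nu$, where
$$\hat\Delta_\nu=[u_{t_\nu}]^{-1}\Delta_\nu[u_{t_\nu}],\qquad\Delta_\nu=\mathcal N_\nu-\mathrm{id}.$$
Since $u_{t_\nu}$ is a product over slots, $\hat\Delta_\nu$ acts only on $B_\nu$.

For $J\subseteq V$, let $\hat\Delta^J_t$ be the ordered product of the $\hat\Delta_\nu$ with $\nu\in J$ and $t_\nu=t$. Then $\widetilde P_C=\sum_{J\subseteq V}P_C^J$, where
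$$P_C^J=\mathbb E\Big[\prod_{t,v}\chi(Q_{t,v})\;\mathcal M^{\otimes n}\,\hat\Delta^J_T[w_T]\cdots\hat\Delta^J_1[w_1]\big(\rho_0^{\otimes n}\big)\Big].\tag{4}$$
These vectors are real because all the maps preserve Hermiticity. The map $\mathcal M^{\otimes n}$ is a contraction from the trace norm to $\ell_1$. Therefore
$$P_C^\emptyset=P_C,\qquad\|P_C^J\|_1\le p(J):=\prod_{\nu\in J}p_\nu .\tag{5}$$

**Step II: a twirl next to $\Pi$ is a scalar.** For a linear map $\mathcal X$ on $4\times4$ matrices and a finite unitary group $\mathsf K$, put $\mathcal X^{\mathsf K}=\mathbb E_{u\in\mathsf K}[u]^{-1}\mathcal X[u]$. This map commutes with $[u]$ for all $u\in\mathsf K$.

**Lemma 1 (Scalar twirls).** *There are scalars $\alpha,\alpha_0,\alpha_1$, depending linearly on $\mathcal X$, such that*
$$\Pi\mathcal X^{\mathsf{Cl}}=\mathcal X^{\mathsf{Cl}}\Pi=\alpha\Pi,\qquad\Pi\mathcal X^{\mathsf S_0}(\rho_0)=\alpha_0\Pi(\rho_0),\qquad\mathcal M\mathcal X^{\mathsf S}\Pi=\alpha_1\mathcal M\Pi .$$

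*Proof.* The map $\mathcal X^{\mathsf{Cl}}$ commutes with Pauli conjugations, so it is diagonal in the Pauli basis. The Clifford group permutes the non-identity Paulis transitively up to sign, so they share one eigenvalue $\alpha$. This proves the first identity.

The matrix $\mathcal X^{\mathsf S_0}(\rho_0)$ is invariant under $\mathsf S_0$. Sign changes force it to be diagonal, and permutations force its last three diagonal entries to agree. It is thus a combination of $\rho_0$ and $I$, and $\Pi(I)=0$. This proves the second identity.

Let $\mathcal D$ delete off-diagonal entries. It is the average of $[u]$ over diagonal sign matrices, so it commutes with $\mathcal X^{\mathsf S}$. On diagonal matrices, $\mathcal X^{\mathsf S}$ commutes with all permutations. It therefore acts on the traceless ones as a scalar $\alpha_1$. Since $\mathcal M=\mathcal M\mathcal D$, we obtain $\mathcal M\mathcal X^{\mathsf S}\Pi=\mathcal M\mathcal X^{\mathsf S}\mathcal D\Pi=\alpha_1\mathcal M\Pi$. ∎

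**Step III: small clusters factor out.** A *cluster* of $J$ is a connected component of $J$ under adjacency. It is *small* if it has fewer than $k$ faults, and *large* otherwise.

**Lemma 2 (Cluster removal).** *If $\gamma$ is a small cluster of $J$, then*
$$P_C^J=\tau(\gamma)\,P_C^{J\setminus\gamma},\tag{6}$$
*where $\tau(\gamma)$ depends on neither $C$ nor $J$. It is real, and $|\tau(\gamma)|\le p(\gamma)$. Identity (6) also holds, with complex $\tau(\gamma)$, if each $\Delta_\nu$ is any linear map on $B_\nu$ that is a bounded measurable function of the same shares.*

*Proof.*

*(a) Isolating the variables.* Say that $\nu$ *touches* the shares $h_{t_\nu,A}$ with $A\subseteq B_\nu$. The *variables* of share $h_{t,A}$ are the Paulis $Q_{t,v}$ with $v\in A$, together with the factors of $u_{t-1}$ and $u_t$ on $A$. The map $\hat\Delta_\nu$ depends only on variables of the shares it touches.

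Two shares with a common variable have intersecting slots and steps that differ by at most one. Hence the variables of the shares touched by $\gamma$ occur in no $\hat\Delta_\nu$ with $\nu\in J\setminus\gamma$. We fix all other variables and average (4) over these. From now on, "touched" means touched by $\gamma$.

*(b) Splitting into runs.* Expand each $\Delta_\nu$, $\nu\in\gamma$, in a fixed basis of tensor products of one-site maps. The coefficients are bounded functions of the touched shares. Consider one term of the resulting finite sum. In it, each touched share is followed by a fixed map on its slot.

A *run* is a maximal interval $t_1,\dots,t_2$ of consecutive touched shares in one slot of one layer. Each fault belongs to one step and $|\gamma|<k$, so a run has fewer than $k$ shares. No fault of $J\setminus\gamma$ acts on its sites at steps $t_1-1,\dots,t_2+1$, since such a fault would be adjacent to $\gamma$.

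Restrict all notation to the slot of a run, and let $\mathcal X_t$ be the fixed map following $h_t$. Since $u_tw_t=h_tu_{t-1}$, the run enters (4) as
$$[u_{t_2}]^{-1}\,\mathcal Y\,[u_{t_1-1}],\qquad\mathcal Y=\mathcal X_{t_2}[h_{t_2}]\cdots\mathcal X_{t_1}[h_{t_1}].\tag{7}$$
Put $H=h_{t_2}\cdots h_{t_1}$ and $W=w_{t_2}\cdots w_{t_1}$. Then $Hu_{t_1-1}=u_{t_2}W$.

*(c) Changing variables.* There are two cases.

*Case 1: the run omits the last step of its layer.* Call $r=u_{t_1-1}$ its *root*. The keys $u_{t_1},\dots,u_{t_2}$ are independent Haar elements of the slot group. Condition on $r$ and the flag Paulis, and expose these keys in increasing order. Invariance of Haar measure shows that $h_{t_1},\dots,h_{t_2}$ are independent Haar elements. Use them as variables in place of these keys. Then (7) equals
$$[W]\circ[r]^{-1}\big([H]^{-1}\mathcal Y\big)[r].\tag{8}$$

*Case 2: the run contains the last step of its layer.* It then omits the first step, so $u_{t_1-1},\dots,u_{t_2-1}$ are independent Haar elements. Take $r=u_{t_2}$ as the root, and expose those keys in decreasing order. Again they can be replaced by independent Haar shares. Then (7) equals
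$$[r]^{-1}\big(\mathcal Y[H]^{-1}\big)[r]\circ[W].\tag{9}$$

By maximality of runs, a key factor strictly inside a layer belongs to at most one run. The substitutions can therefore be made simultaneously. Afterwards, the touched shares are independent of the roots and the flag Paulis, and their law does not depend on $C$.

A root at a layer boundary is a product of site keys. Any other root is a Haar element used by one run only. Write such a root as $r'r''$, where $r'$ is Haar and $r''$ is an independent product of uniform site Cliffords. Absorb the conjugation by $r'$ into the map in parentheses in (8), and use $r''$ as the root. Every root is now a product of site keys.

*(d) Averaging.* Fix the touched shares and the elements $r'$. The maps in parentheses in (8) and (9) are then fixed and do not depend on $C$. Expand them into products of one-site maps.

A site key $r_v$ belongs to at most two roots. If it belongs to two, one run ends a layer and has form (9), while the other begins the next layer and has form (8). Their one-site maps are consecutive on wire $v$ and merge. So each site key occurs in exactly one expression $[r_v]^{-1}\mathcal X[r_v]$, and averaging over it gives a twirl.

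Next average over the flag Paulis of each run, with their signs. This turns $[W]$ into $[C_{t_2}\cdots C_{t_1}]\,\Pi^{\otimes A}$, whose two factors commute. Each $\mathsf{Cl}$-twirl is now next to a $\Pi$. Each $\mathsf S_0$-twirl lies between $\rho_0$ and a $\Pi$, and each $\mathsf S$-twirl lies between a $\Pi$ and $\mathcal M$. By Lemma 1, every twirl can be replaced by a scalar.

What remains is exactly the expression obtained by averaging the same variables in $P_C^{J\setminus\gamma}$. Sum the scalar prefactors over the expansions, and average them over the touched shares and the elements $r'$. The result is a number $\tau(\gamma)$ that involves neither $C$, nor $J\setminus\gamma$, nor the variables fixed in (a). This proves (6).

Taking $J=\gamma$ gives $P_C^\gamma=\tau(\gamma)P_C$. Thus $\tau(\gamma)$ is real, and (5) gives $|\tau(\gamma)|\le p(\gamma)$. ∎

**Step IV: sum the small clusters.** Below, $\gamma$ ranges over nonempty connected subsets of $V$.

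**Lemma 3 (Counting).** *For every $\nu\in V$ and $j\ge1$,*
$$\sum_{\gamma\ni\nu,\,|\gamma|=j}p(\gamma)\le p_\nu(4q)^{j-1},\qquad\sum_{\gamma\ni\nu,\,|\gamma|\ge j}p(\gamma)e^{2q|\gamma|}\le\tfrac32\,p_\nu(5q)^{j-1}.$$

*Proof.* Each set in the first sum has a spanning tree rooted at $\nu$. There are at most $4^{j-1}$ rooted plane trees with $j$ vertices. Fix one, and sum over labelings by faults in which the root is $\nu$ and each child is adjacent to its parent. Summing from the leaves, each non-root vertex contributes at most $q$. This gives the first bound.

Put $\theta=4qe^{2q}$. For $q\le1/20$ we have $e^{2q}\le1.11$ and $\theta\le\min\{5q,0.23\}$. The second sum is at most $p_\nu e^{2q}\theta^{j-1}/(1-\theta)$, which gives the second bound. ∎

For $U\subseteq V$, define
$$\Xi(U)=\sum_{\substack{J\subseteq U\\ \text{all clusters of }J\text{ small}}}\ \prod_{\gamma\text{ a cluster of }J}\tau(\gamma).$$
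Let $\overline J$ be the set of faults adjacent to some member of $J$. Assumption 2 gives $\sum_{\nu\in\overline J}p_\nu\le q|J|$.

**Lemma 4 (Positivity).** *For all $U'\subseteq U\subseteq V$,*
$$0<\Xi(U')\le\Xi(U)\exp\Big(2\sum_{\nu\in U\setminus U'}p_\nu\Big).$$

*Proof.* We induct on $|U|$, starting from $\Xi(\emptyset)=1$. It suffices to prove $\Xi(U)\ge e^{-2p_\nu}\Xi(U\setminus\{\nu\})$ for each $\nu\in U$. Sorting the sets $J$ by the cluster that contains $\nu$ gives
$$\Xi(U)=\Xi(U\setminus\{\nu\})+\sum_{\nu\in\gamma\subseteq U,\ |\gamma|<k}\tau(\gamma)\,\Xi(U\setminus\overline\gamma).$$
By induction, $0<\Xi(U\setminus\overline\gamma)\le e^{2q|\gamma|}\Xi(U\setminus\{\nu\})$. Lemma 2 and the case $j=1$ of Lemma 3 now give
$$\Xi(U)\ge(1-\tfrac32p_\nu)\,\Xi(U\setminus\{\nu\})\ge e^{-2p_\nu}\,\Xi(U\setminus\{\nu\}),$$
where the last step uses $p_\nu\le1/20$. ∎

**Step V: bound the large clusters.** Set $c=\Xi(V)$. It does not depend on $C$, and Lemma 4 with $U'=\emptyset$ gives $c\ge e^{-2k\Lambda}$.

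For $J\subseteq V$, let $J'$ be the union of its large clusters. Given $J'$, the remainder $J\setminus J'$ ranges over all subsets of $V\setminus\overline{J'}$ with only small clusters. Removing these clusters by Lemma 2 yields
$$\widetilde P_C=\sum_{J'}\Xi(V\setminus\overline{J'})\,P_C^{J'},$$
where $J'$ ranges over sets with only large clusters. The empty set contributes $cP_C$. By (5) and Lemma 4,
$$\frac{\|\widetilde P_C-cP_C\|_1}{c}\le\sum_{J'\ne\emptyset}p(J')e^{2q|J'|}\le\exp\Big(\sum_{|\gamma|\ge k}p(\gamma)e^{2q|\gamma|}\Big)-1 .$$
Each $\gamma$ in the last sum contains at least $k$ faults. By Lemma 3, that sum is at most
$$\frac1k\sum_{\nu\in V}\tfrac32\,p_\nu(5q)^{k-1}\le2\Lambda(5q)^{k-1}.$$
This proves the theorem for a fixed device. For a mixture, replace $c$ by its mean and use the triangle inequality. ∎

### A.2 Proof of Theorem 2

Write $\mathcal N_\nu=\mathrm{id}\otimes\mathcal B_\nu+\Delta_\nu$. Expand as in Step I, tracing out the environment at the end. The vectors $P_C^J$ are again real and satisfy (5).

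Suppose that $J$ has only small clusters. For $\nu\in J$, expand $\Delta_\nu=\sum_b\Delta_{\nu,b}\otimes\mathcal E_b$ in a fixed basis $(\mathcal E_b)$ of linear maps on the environment. In each resulting term, the environment contributes a number that depends on neither the circuit nor the controller's random choices. The system contributes an expression of the form (4). By the last assertion of Lemma 2, this expression is a circuit-independent multiple of $P_C$. Hence all such sets $J$ together contribute $cP_C$, for a real $c$ independent of $C$.

Every other $J$ contains a connected subset of exactly $k$ faults. By (5) and Lemma 3, their total contribution has norm at most
$$\sum_{|\gamma|=k}p(\gamma)\prod_{\nu\in V}(1+p_\nu)\le\Lambda(4q)^{k-1}e^{k\Lambda}.$$
Replacing the faults by $\mathrm{id}\otimes\mathcal B_\nu$ one at a time gives $\|\widetilde P_C-P_C\|_1\le k\Lambda$, so $\mathbb E[s]\ge1-k\Lambda$. Finally, if $\mu$ is the ideal mean of $o$, then
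$$\mathbb E[s(o(\hat z)-\mu)]=\sum_z(o(z)-\mu)\big(\widetilde P_C-cP_C\big)(z).\tag{10}$$
The bound on the ratio follows because $|o-\mu|\le2$. ∎

### A.3 Proof of Theorem 3

**Step I: control the stopped estimator.**

**Lemma 5 (Stopped estimator).** *Under Assumptions 1–3, let $\delta_k\le1/3$, $|o|\le1$ and $\mu=\sum_zo(z)P_C(z)$. For every integer $m\ge1$, conditionally on everything before the first shot, estimator (2) satisfies*
$$\mathbb EM\le\tfrac32\,m\,e^{2k\Lambda},\qquad|\mathbb E\hat\mu-\mu|\le3\delta_k,\qquad\|\hat\mu-\mu\|_{L^2}\le3\delta_k+\frac{4e^{k\Lambda}}{\sqrt m}.$$

*Proof.* Let $\mathbb E_{j-1}$ condition on the history before shot $j$. Put $\bar s_j=\mathbb E_{j-1}s_j$ and $D_j=s_j(o(\hat z_j)-\mu)$. Apply Theorem 1 to the conditional mixture of devices, and call its scalar $c_j$. Together with (10), this gives
$$\bar s_j\ge(1-\delta_k)c_j\ge\tfrac23e^{-2k\Lambda},\qquad|\mathbb E_{j-1}D_j|\le2\delta_kc_j\le3\delta_k\bar s_j .$$
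For every integer $t$, optional stopping gives
$$\mathbb E\sum_{j\le M\wedge t}\bar s_j=\mathbb E\sum_{j\le M\wedge t}s_j\le m .$$
Letting $t\to\infty$ proves the bound on $\mathbb EM$. The increments are bounded and $\mathbb EM<\infty$, so optional stopping also applies at $M$. It yields $\mathbb E\sum_{j\le M}\bar s_j=m$. Since $m(\hat\mu-\mu)=\sum_{j\le M}D_j$, the bias is at most $3\delta_k$.

The stopped martingale $\sum_{j\le M}(D_j-\mathbb E_{j-1}D_j)$ has $L^2$ norm at most $2\sqrt{\mathbb EM}$. The remaining sum satisfies
$$\Big|\sum_{j\le M}\mathbb E_{j-1}D_j\Big|\le3\delta_k\Big(m-\sum_{j\le M}(s_j-\bar s_j)\Big),$$
so its $L^2$ norm is at most $3\delta_k(m+\sqrt{\mathbb EM})$. Thus $\|\hat\mu-\mu\|_{L^2}\le3\delta_k+3\sqrt{\mathbb EM}/m$. The last claim follows from $3\sqrt{3/2}<4$. ∎

With $m=\lceil e^{2k\Lambda}\rceil$, we have $\|\hat\mu\|_{L^2}\le6$ and $\mathbb EM\le3e^{4k\Lambda}$. A Q-SHARE gradient $\widetilde g_i(y)$ therefore uses at most $6d\,e^{4k\Lambda}$ shots in expectation. By (1), conditionally on the past,
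$$\|\mathbb E\widetilde g_i(y)-\nabla f_i(y)\|\le3\sqrt d\,\delta_k,\qquad\mathbb E\|\widetilde g_i(y)\|^2\le36d .\tag{11}$$

**Step II: one-round descent.** The server update is $x^r=x^{r-1}-\widetilde\eta\,\widehat g^r$, where $\widehat g^r$ averages the $SK$ gradients of the round. Condition on the history before the round, and let $v=\mathbb E\widehat g^r$.

By (11), $\mathbb E\|\widehat g^r\|^2\le36d$, and each local iterate has expected distance at most $6\sqrt d\,\eta_\ell K$ from $x^{r-1}$. Uniform client sampling and smoothness give
$$\|v-\nabla f(x^{r-1})\|\le3\sqrt d\,\delta_k+6\beta\sqrt d\,\eta_\ell K .$$
Using smoothness again, together with $-\langle a,v\rangle\le-\frac12\|a\|^2+\frac12\|a-v\|^2$, we obtain
$$\mathbb Ef(x^r)\le f(x^{r-1})-\frac{\widetilde\eta}2\|\nabla f(x^{r-1})\|^2+\frac{\widetilde\eta}2\big(18d\,\delta_k^2+72\beta^2d\,\eta_\ell^2K^2\big)+18\beta d\,\widetilde\eta^2 .$$

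**Step III: telescope and choose the parameters.** Summing over rounds and using $|f|\le1$ proves (3).

The stated choice of $k$ gives $\Lambda(5q)^{k-1}\le\varepsilon/(36\sqrt d)$. Since $e^a-1\le2a$ on $[0,1]$, we get $\delta_k\le\varepsilon/(9\sqrt d)\le1/3$. Also $\eta_\ell K\le\widetilde\eta$, because $\eta_g\ge1$. With the stated $\widetilde\eta$ and $R$, each of the four terms in (3) is at most $\varepsilon^2/4$. Finally, $k\le2+\ln\Gamma/\ln(1/(5q))$ gives the bound on shots. ∎
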